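# Difference-in-Differences with a Continuous Treatment and Selection on Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway, Goodman-Bacon and Sant'Anna show that, under parallel trends, the slope of a difference-in-differences dose-response curve equals a causal response plus an unidentified selection bias. This paper identifies that bias while allowing units to select on gains and leaving their response curves unrestricted. The key condition is that the odds of choosing a dose depend on a unit only through its gain at that dose. I derive a formula for the causal response and its sharp identified set when the choice rule is unknown. A pre-treatment predictor of gains delivers nonparametric point identification. Without one, quantile slopes still bound or sign the causal response, however strong selection is. Conversely, a known local choice rule identifies causal responses in every population if and only if it is affine in the marginal gain.

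## 1 Introduction

When a treatment comes in doses, the units that take a lot of it are often those that benefit most. Callaway, Goodman-Bacon and Sant'Anna (2025, henceforth CGS) show what this does to a difference-in-differences (DiD) design. Let $m(d)$ be the mean outcome change among units with dose $d$. Their central identification result, Theorem 3.2, is that parallel trends implies

$$m'(d)=ACRT(d|d)+S(d). \tag{1.1}$$

Here $ACRT(d|d)$ is the average effect of a marginal dose increase for those units, and $S(d)$ is selection bias. Parallel trends does not separate the two terms. CGS assume the bias away or assume its sign, and Yu (2026) assumes a bound on its size.

This paper recovers $S(d)$ from the data. It restricts how units choose doses and places no restriction on how their response curves differ. There are four main results.

First, I embed Theorem 3.2 of CGS in a family of decompositions indexed by a choice rule (Theorem 3.1). Their decomposition corresponds to the rule that ignores gains. When the rule is the one that units follow, the bias term vanishes. For a logit rule with sensitivity $\lambda$, the result is

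$$ACRT(d|d)=-\frac1\lambda\,\frac{\partial}{\partial d}\log \mathbb E\big[e^{-\lambda\Delta Y}\mid D=d\big]. \tag{1.2}$$

Second, the rule need not be known. For any class of rules, I give the sharp identified set of causal responses and of effects of discrete dose changes. A sufficiently informative pre-treatment predictor of gains point identifies $ACRT(d|d)$ and $S(d)$, even when the rule is an unknown function of the dose and the gain (Theorem 3.2).

Third, much can be learned from the CGS data alone. For any increasing concave utility of gains and any cost of doses, $ACRT(d|d)$ is a positively weighted integral of quantile slopes. This yields sharp bounds with no sensitivity parameter (Theorem 3.3).

Fourth, I characterize exactly which local choice rules identify causal responses (Theorem 3.4). Outside this class, even full knowledge of the rule is not enough.

The choice model is a substantive assumption, and some addition to parallel trends is unavoidable (Remark 3.1). The results concern identification. I describe estimators but do not develop inference.

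**Related Literature:** The closest papers are CGS and Yu (2026). Yu's Theorem 4 interprets the within-treated regression slope causally when $S=0$, and bounds its causal component given an assumed envelope for $|S|$. Dalal and Tchetgen Tchetgen (2025) and Zhang (2026) bound continuous treatment effects by limiting the strength of confounding. Other DiD papers allow endogenous doses by using treatments that vary in both periods. D'Haultfœuille, Hoderlein and Sasaki (2023) use crossing treatment distributions, de Chaisemartin et al. (2022) use stayers, and Chen (2026) uses a stable copula. That variation is absent when every unit starts at zero. Control function methods such as Florens et al. (2008) need an instrument for the dose. Wu and Xin (2026) invert a general selection rule, but with finitely many alternatives and conditionally independent potential outcomes, which is unsuitable for neighboring doses. To my knowledge, no earlier result point identifies $ACRT(d|d)$ in the CGS design with selection on gains and unrestricted response curves.

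Several ingredients are borrowed. The choice model is that of Luce (1959), whose continuous logit version appears in Ben-Akiva, Litinas and Tsunokawa (1985). Outcome-dependent reweighting comes from work on nonignorable nonresponse (Scharfstein, Rotnitzky and Robins, 1999; Kim and Yu, 2011), and learning the weights by completeness follows D'Haultfœuille (2010). In the logit case, (1.2) combines the harmonic mean identity of Newton and Raftery (1994) with the path sampling identity of Gelman and Meng (1998). Hoderlein and Mammen (2007) and Kasy (2022) link changes in outcome distributions to average marginal effects under exogeneity. The tangency step in Theorem 3.1 is the usual envelope argument (Milgrom and Segal, 2002).

## 2 Motivating the Correction from an Economic Perspective

Suppose a firm gains $\tau(d)=Bd-d^2/2$ from dose $d$ and pays $\gamma d$. Its return $B$ and its cost $\gamma$ are independent $N(1,1)$ variables, and its untreated trend is independent normal noise. The firm chooses $D=\max\{0,B-\gamma\}$. For $d>0$, we have $B\mid D=d\sim N(1+d/2,\,1/2)$, so

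$$ATT(d|d)=d,\qquad ACRT(d|d)=1-d/2 .$$

This design would pass the usual checks. Parallel trends holds, the dose-response curve is exactly linear, and the two-way fixed effects (TWFE) coefficient is 1. Yet the mean causal response among treated firms is $1-1/\sqrt\pi\approx0.44$, and the response is negative above $d=2$.

Selection does leave a trace. Firms can sort on gains only if gains differ, and these differences affect the spread of outcomes. Here $\mathrm{Var}(\Delta Y\mid D=d)$ equals $d^2/2$ plus a constant. Among treated firms, the density of $D$ given $B$ is proportional to $e^{-d}e^{\tau(d)}$, a logit rule with $\lambda=1$. The right side of (1.2) is therefore

$$m'(d)-\tfrac12\,\partial_d\mathrm{Var}(\Delta Y\mid D=d)=1-d/2,$$

which is the causal response. The next section dispenses with normality, the quadratic curve, the logit form and knowledge of $\lambda$.

## 3 Baseline Case: Selection on Gains with Two Periods

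### 3.1 Parameters of Interest

Let $Y_t(d)$ be the potential outcome in period $t\in\{1,2\}$ under period-two dose $d$. Write $\tau(d)=Y_2(d)-Y_2(0)$ for the gain, $\varepsilon=Y_2(0)-Y_1(0)$ for the untreated trend, and $\Delta Y=Y_2-Y_1$. Let $\mathbb E_d=\mathbb E[\,\cdot\mid D=d]$ and $m(d)=\mathbb E_d[\Delta Y]$. The parameters are

$$ATT(l|d)=\mathbb E_d[\tau(l)],\qquad \theta(l|d)=\mathbb E_d[Y_2(l)-Y_2(d)],\qquad ACRT(d|d)=\partial_l\theta(l|d)\big|_{l=d}.$$

Thus $\theta(l|d)$ is the effect of moving dose group $d$ to dose $l$.

### 3.2 Identification with Selection on Gains

**Assumption 1 (Sampling and Treatment).** The data are i.i.d. draws of $(Y_1,Y_2,D,Z)$, where $Y_1=Y_1(0)$, $Y_2=Y_2(D)$, and $Z$ is a pre-treatment vector that may be constant. Also, $0<\mathbb P(D=0)<1$. Among treated units, $D$ has a positive density $f$ on $\mathcal D_+$, which is either an interval $(d_L,d_U)$ or a countable set. In the countable case, integrals over doses are sums.

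**Assumption PT (Parallel Trends).** $\mathbb E_d[\varepsilon]=\mathbb E_0[\varepsilon]$ for all $d\in\mathcal D_+$.

As in CGS, displayed expectations are assumed finite, and the law of the observables given $D=d$ is treated as known at each $d$. Under PT, $ATT(d|d)=m(d)-m(0)$.

**Remark 3.1.** These assumptions put no restriction on $ACRT(d|d)$. Take any measurable function $s$. For treated units, set $Y_2(0)=Y_1+m(0)$ and $Y_2(l)=Y_2+s(D)(l-D)$ for $l>0$. The data are unchanged, PT holds, and $ACRT(d|d)=s(d)$.

Units will choose doses according to an index $R(d)$ of what they gain.

**Assumption 2 (Gain Index).** One of the following holds.

(a) $R(d)=\varepsilon+\tau(d)$.

(b) $R(d)=\tau(d)$, and $\varepsilon$ is independent of $(\tau(\cdot),D,Z)$ with a characteristic function that has no zeros.

Write $R=R(D)$. Case (a) is only a definition, under which $R=\Delta Y$. In case (b), the law of $(R,Z)$ given $D=d$ is identified by dividing the characteristic function of $(\Delta Y,Z)$ in group $d$ by that of $\Delta Y$ among the untreated. In both cases, $R(l)-R(d)=Y_2(l)-Y_2(d)$.

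#### 3.2.1 Identification under a given choice rule

A *rule* is a measurable function $a_d(y)>0$ that is continuous and nondecreasing in $y$.

**Assumption SG($a$) (Selection on Gains).** A latent type $U$ determines $Z$ and the curve $R(\cdot)$, with $R(d)$ jointly measurable in $(d,U)$. For some unknown function $c>0$, the density of $D$ given $U$ among treated units is

$$\pi(d|U)=\frac{c(d)\,a_d(R(d))}{\int c(l)\,a_l(R(l))\,dl}.$$

The law of $U$ given $D=d$ is the one given by Bayes' rule.

The type may be infinite-dimensional, response curves may cross, and selection into treatment is unrestricted. The restriction is that the odds of one positive dose against another depend on the type only through the gains at those two doses. In particular, $Z$ may predict gains but may not shift these odds directly. Section 5.1 lets covariates and fixed effects shift them.

For the *logit rule* $a_d(y)=e^{\lambda y}$, the trend $\varepsilon$ cancels from $\pi$. Case (a) then describes selection on $\tau$ without any independence assumption on $\varepsilon$.

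For any rule, define

$$N(d)=\mathbb E_d\Big[\frac1{a_d(R)}\Big],\qquad \widetilde{\mathbb E}_d[X]=\frac{1}{N(d)}\,\mathbb E_d\Big[\frac{X}{a_d(R)}\Big],\qquad A_d(y)=\int_0^y a_d(t)\,dt .$$

The following comparison of dose groups $l$ and $d$ is identified, as is its slope:

$$H_a(l|d)=N(d)\Big(\widetilde{\mathbb E}_l[A_d(R)]-\widetilde{\mathbb E}_d[A_d(R)]\Big),\qquad \Gamma_a(d)=\partial_lH_a(l|d)\big|_{l=d}.$$

**Theorem 3.1.** *Let Assumptions 1, 2 and PT hold, and let $a$ be any rule.*

*(a) For all $l,d\in\mathcal D_+$,*

$$H_a(l|d)=\underbrace{\theta(l|d)}_{\text{causal effect}}+\underbrace{C_a(l|d)}_{\text{curvature}}+\underbrace{\Xi_a(l|d)}_{\text{residual selection}},$$

*where $C_a(l|d)\ge0=C_a(d|d)$ and*

$$\Xi_a(l|d)=N(d)\Big(\widetilde{\mathbb E}_l[A_d(R(l))]-\widetilde{\mathbb E}_d[A_d(R(l))]\Big).$$

*(b) If the dose is continuous and $H_a$, $\theta$ and $\Xi_a$ are differentiable in $l$ at $l=d$, then*

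$$\Gamma_a(d)=ACRT(d|d)+\partial_l\Xi_a(l|d)\big|_{l=d}.$$

*(c) Under SG($a$), $\Xi_a\equiv0$. Hence $\theta(l|d)\le H_a(l|d)$ and, whenever the derivatives exist,*

$$ACRT(d|d)=\Gamma_a(d),\qquad S(d)=m'(d)-\Gamma_a(d).$$

With $a\equiv1$, we have $H_a(l|d)=m(l)-m(d)$, $C_a=0$ and $\Xi_a(l|d)=ATT(l|l)-ATT(l|d)$. Parts (a) and (b) then reduce to Theorem 3.2 of CGS. Identification requires only that $\partial_l\Xi_a$ vanish at $l=d$. For $a\equiv1$, this is Yu's (2026) condition $S(d)=0$. Part (c) supplies the corresponding correction for every other rule.

For the logit rule with $\lambda>0$, $H_a(l|d)=\{N(d)/N(l)-1\}/\lambda$. Therefore

$$\Gamma_a(d)=\Psi_\lambda'(d),\qquad \Psi_\lambda(d)=-\lambda^{-1}\log\mathbb E_d[e^{-\lambda R}],$$

which gives (1.2). Set $\Psi_0(d)=\mathbb E_d[R]$. The correction replaces each group's mean by a certainty equivalent, and selection bias is the slope of the resulting risk premium. If $R-\mathbb E_d[R]$ has the same law in every dose group, the premium is constant. The usual DiD slope is then the causal response for every $\lambda$.

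#### 3.2.2 Identification under an unknown choice rule

Call a rule *balanced* if $Z$ has the same law $\nu$ under $\widetilde{\mathbb E}_d$ for all $d\in\mathcal D_+$. This can be checked in the data. For a balanced rule, let $\tilde q_d(v|z)$ be a jointly measurable version of the $v$-quantile of $R$ given $Z=z$ under $\widetilde{\mathbb E}_d$. Define

$$\overline\theta_a(l|d)=N(d)\int\!\!\int_0^1\tilde q_l(v|z)\,a_d\big(\tilde q_d(v|z)\big)\,dv\,\nu(dz)-\mathbb E_d[R].$$

Define $\underline\theta_a(l|d)$ in the same way, with $\tilde q_l(1-v|z)$ in place of $\tilde q_l(v|z)$. A balanced rule is *regular* if these integrals and those in $H_a$ converge absolutely and, for a continuous dose, $H_a(\cdot|d)$ and $\overline\theta_a(\cdot|d)$ are differentiable at $d$ for every $d$.

Point identification uses two more notions. Let $w_d=1/\{N(d)a_d(R)\}$. A rule is *anchored* if $\mathbb E_l|w_l-1|\to0$ as $l\downarrow d_L$. The predictor $Z$ is *complete* if, in each dose group, $\mathbb E_d[h(R)\mid Z]=0$ implies $h(R)=0$ almost surely for every integrable $h(R)$.

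**Theorem 3.2.** *Let Assumptions 1, 2 and PT hold. Suppose SG($a$) holds for some unknown $a$ in a class $\mathcal A$. Let $\mathcal A_0$ be the set of balanced rules in $\mathcal A$, and suppose they are regular.*

*(a) For $l\ne d$, the sharp identified set of $\theta(l|d)$ is*

$$\bigcup_{a\in\mathcal A_0}\big[\underline\theta_a(l|d),\ \overline\theta_a(l|d)\big].$$

*(b) Suppose also that the dose is continuous and $ACRT(d|d)$ exists for all $d$. The sharp identified set of the function $d\mapsto ACRT(d|d)$ is $\{\Gamma_a:a\in\mathcal A_0\}$.*

*(c) If, in addition, the rules in $\mathcal A$ are anchored and $Z$ is complete, this set has one element. Thus $ACRT(d|d)$ is point identified at every dose, and so is $S(d)$ wherever $m$ is differentiable.*

Part (c) imposes no functional form on the rule, the cost function or the response curves. Anchoring says that a negligible dose offers nothing to select on. It holds if $R(d)=\tau(d)$, $d_L=0$, gains tend to zero with the dose, and the rule has a finite positive limit at $(d,y)=(0,0)$, subject to uniform integrability (Lemma A.1).

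Both conditions hold in Section 2 with $R(d)=\tau(d)$ and $Z=B+\zeta$, where $\zeta$ is independent normal noise. Much less than completeness can suffice within a parametric class. In the same example, logit reweighting gives $B\sim N(1+(1-\lambda)d/2,\,1/2)$ in group $d$. Even the binary predictor $\mathbf 1\{B+\zeta>0\}$ is then balanced only at $\lambda=1$.

**Remark 3.2 (Global parameters).** If response curves do not cross given $Z$, then $\theta(l|d)=\overline\theta_a(l|d)$. An identified rule then also identifies $ATT(l|d)$ for all $l$ and $d$, and hence $ATT(l)=\int ATT(l|d)f(d)\,dd$. This is the parameter that CGS obtain from strong parallel trends.

#### 3.2.3 Identification without a predictor

Now let $Z$ be constant, so that only $(Y_1,Y_2,D)$ is observed. Let $q(r,d)$ be the $r$-quantile of $R$ in dose group $d$.

**Assumption 3 (Smooth Quantiles).** The dose is continuous. The function $q$ is continuously differentiable on $[0,1]\times\mathcal D_+$ and strictly increasing in $r$.

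**Theorem 3.3.** *Let Assumptions 1–3 and PT hold, and suppose $ACRT(d|d)$ exists for all $d$. Suppose SG($a$) holds with $a_d(y)=e^{u(y)}$, where $u$ is unknown, nondecreasing, concave and continuously differentiable.*

*(a) There are weights $\omega(r)>0$, depending on $u$ and $d$, such that $\int_0^1\omega(r)\,dr\ge1$ and*

$$ACRT(d|d)=\int_0^1\omega(r)\,\partial_dq(r,d)\,dr .$$

*In particular, if every quantile slope is at least $s\ge0$, then $ACRT(d|d)\ge s$. If every quantile slope is at most $-s\le0$, then $ACRT(d|d)\le-s$.*

*(b) If $u(y)=\lambda y$ with $\lambda\ge0$ unknown, the sharp identified set of $ACRT(d|d)$ is the interval $\{\Psi'_\lambda(d):\lambda\ge0\}$. It lies between the smallest and largest quantile slopes.*

*(c) If $\partial_dq(r,d)$ is nondecreasing in $r$, the closure of that interval is $[\partial_dq(0,d),\,m'(d)]$. If also $\partial_dq(0,d)\ge0$, the same lower endpoint is sharp over the whole concave class.*

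A rising mean alone does not show that a larger dose helps. Under Theorem 3.3, a rise in every quantile does, whatever the utility function and the strength of selection. Part (c) also gives an observable reason to expect upward bias under logit selection: outcomes fan out as the dose rises.

#### 3.2.4 Which choice rules identify causal responses?

Let $\mathcal D_+$ be a bounded interval, let $Z$ be constant, and adopt Assumption 2(a). A *local rule* is an infinitely differentiable function $\sigma(d,y,b)$ on $\mathbb R^3$. A population *follows* $\sigma$ if two conditions hold among treated units. First, the curves $R(\cdot)$ are uniformly bounded, uniformly Lipschitz, and almost surely differentiable at each fixed dose. Second,

$$\pi(d|U)\ \propto\ \exp\int_{d_L}^d\sigma\big(l,R(l),R'(l)\big)\,dl .$$

The appeal of a slightly larger dose may now be any smooth function of the dose, the gain and the marginal gain.

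**Theorem 3.4.** *For a known local rule $\sigma$, the following are equivalent.*

*(i) Any two populations that follow $\sigma$, satisfy Assumptions 1 and PT, and generate the same data have the same $ACRT(d|d)$ for almost every $d$.*

*(ii) $\sigma(d,y,b)$ is affine in $b$ for every $(d,y)\in\mathcal D_+\times\mathbb R$.*

By the chain rule, smooth versions of SG($a$) have $\sigma=\partial_d\log\{c(d)a_d(y)\}+b\,\partial_y\log a_d(y)$. This is affine in $b$ however nonlinear $a$ is, which explains why Theorem 3.1 works. Curvature in $b$ at even one point makes identification fail for some populations.

### 3.3 How Much of TWFE Is Selection Bias?

In Theorem 3.4(a) of CGS, selection contributes $\int w_1^{acrt}(l)S(l)\,dl$ to the TWFE coefficient, where

$$w^{acrt}_1(l)=\mathbb E\big[(D-\mathbb E[D])\mathbf 1\{D\ge l\}\big]\big/\mathrm{Var}(D).$$

Under the conditions of Theorem 3.2(b), the sharp identified set of this term is

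$$\Big\{\int w_1^{acrt}(l)\big(m'(l)-\Gamma_a(l)\big)\,dl:\ a\in\mathcal A_0\Big\},$$

which is a single point under part (c). In Section 2, the term equals $\mathrm{Cov}(D,D^2)/\{4\mathrm{Var}(D)\}\approx0.62$, out of a coefficient of 1.

## 4 DiD Estimators That Correct for Selection on Gains

The logit case under Assumption 2(a) suggests a two-step estimator. Let $\rho$ be the common reweighted mean of a scalar $Z$. Balance implies

$$\mathbb E\big[k(D)(Z-\rho)e^{-\lambda\Delta Y}\mid D>0\big]=0$$

for every $k$ for which the expectation exists. With $k(D)=(1,D)'$, the first step chooses $\lambda$ so that $Z$ and $D$ are uncorrelated under the weights $e^{-\lambda\Delta Y}$. Without a predictor, one can report results across values of $\lambda$.

For the second step, let $L_\lambda(e)=(e^{-\lambda e}-1+\lambda e)/\lambda^2$. The function $t\mapsto\mathbb E_d[L_\lambda(\Delta Y-t)]$ is strictly convex, and its first-order condition is $e^{\lambda t}N(d)=1$. It is therefore minimized at $\Psi_\lambda(d)$. One can fit the polynomial or spline specifications of CGS to treated units under this loss and differentiate the fitted curve. As $\lambda\to0$, the loss tends to $e^2/2$, which gives back least squares.

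## 5 Extensions

### 5.1 Selection on Covariates and Fixed Effects

Observed covariates that shift costs can be conditioned on, so that $c$ and $a$ depend on them freely. The untreated group makes the same step possible for an unobserved fixed effect. The device is Kotlarski's lemma, used in related panel settings by Evdokimov (2010) and Bonhomme and Sauder (2011).

**Proposition 5.1.** *Let Assumption 1 hold with $Y_1=\eta+v_1$ and $Y_2(0)=\eta+v_2$. Suppose that $v_1$, $v_2$ and $(\eta,\tau(\cdot),D,Z)$ are mutually independent, that $\mathbb E[v_1]=0$, and that the characteristic function of $(Y_1,Y_2)$ given $D=0$ has no zeros. Then the law of $(\eta,\tau(D),D,Z)$ is identified.*

Theorems 3.1, 3.2(c) and 3.3(a) can thus be applied with $R(d)=\tau(d)$ when their assumptions hold conditionally on $\eta$. Averaging over $\eta$ given $D=d$ yields $ACRT(d|d)$, provided differentiation and averaging can be interchanged. Units may then select on both fixed effects and gains.

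### 5.2 Point Identification from Higher Moments

If gains have a one-factor structure, point identification usually needs no predictor. Let $\kappa_j(d)$ be the $j$th cumulant of $\tau(D)$ in group $d$. It is identified under Assumption 2(b). When $\varepsilon$ has $j$ moments, it equals the $j$th cumulant of $\Delta Y$ in group $d$ minus that in the untreated group.

**Proposition 5.2.** *Let Assumptions 1 and 2(b) hold with a continuous dose. Suppose $\tau(d)=\mu(d)+g(d)B$ and SG($a$) holds with $a_d(y)=e^{\lambda(d)y}$, where $\mu$, $g>0$ and $\lambda\ge0$ are unknown differentiable functions. Suppose that, given $D=d$, $B$ is nondegenerate and has a moment generating function near zero. Then, at $d$ and for every $j\ge3$,*

$$\big(2\kappa_2\kappa_{j+1}-j\kappa_3\kappa_j\big)\,S=\kappa_2\big(2\kappa_2\kappa_j'-j\kappa_j\kappa_2'\big).$$

*These equations identify $S(d)$ and $ACRT(d|d)$ unless gains in group $d$ are normal or an affine transformation of a gamma variable.*

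The exceptions recall Ferguson's (1962) characterization of location and scale parameters in exponential families.

### 5.3 Multiple Periods and Staggered Adoption

With staggered adoption, replace $\Delta Y$ by $Y_t-Y_{g-1}$ and the treated population by timing group $g$. Each cohort-period pair is then a two-period problem. The results apply to any pair for which the assumptions hold, including the requirement that dose odds depend on that period's gain index.

## Appendix A: Proofs of Main Results

### A.1 Proofs of Results in Section 3

**Lemma A.1.** *Under SG($a$), the law of $U$ under $\widetilde{\mathbb E}_d$ is a probability measure $Q$ that does not depend on $d$. If $a_l(R(l))$ converges in $L^1(Q)$ to a positive constant as $l\downarrow d_L$, then $a$ is anchored.*

*Proof.* Let $I(U)=\int c(l)a_l(R(l))\,dl$. For measurable $h\ge0$, Bayes' rule gives

$$\mathbb E_d\Big[\frac{h(U)}{a_d(R(d))}\Big]=\frac{c(d)}{f(d)}\,\mathbb E\Big[\frac{h(U)}{I(U)}\,\Big|\,D>0\Big].$$

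Dividing by the same identity with $h=1$ cancels $c(d)/f(d)$ and proves the first claim. It follows that

$$\mathbb E_d[h(U)]=N(d)\,\mathbb E_Q\big[h(U)\,a_d(R(d))\big]. \tag{A.1}$$

In particular, $N(l)=1/\mathbb E_Q[a_l(R(l))]$ and

$$\mathbb E_l|w_l-1|=\mathbb E_Q\left|1-\frac{a_l(R(l))}{\mathbb E_Q[a_l(R(l))]}\right|.$$

This proves the second claim. ∎

#### Proof of Theorem 3.1

For part (a), recall that $R=R(l)$ in dose group $l$. Adding and subtracting $N(d)\widetilde{\mathbb E}_d[A_d(R(l))]$ gives

$$H_a(l|d)=\Xi_a(l|d)+\mathbb E_d\left[\frac{A_d(R(l))-A_d(R(d))}{a_d(R(d))}\right].$$

Since $\theta(l|d)=\mathbb E_d[R(l)-R(d)]$, the last term equals $\theta(l|d)+C_a(l|d)$, where

$$C_a(l|d)=\mathbb E_d\left[\frac{A_d(R(l))-A_d(R(d))-a_d(R(d))\{R(l)-R(d)\}}{a_d(R(d))}\right].$$

The numerator is nonnegative because $A_d$ is convex with derivative $a_d$. It is zero when $l=d$.

For part (b), $C_a=H_a-\theta-\Xi_a$ is differentiable at $l=d$. It attains its minimum at this interior point, so its derivative there is zero. Differentiating the identity in part (a) gives the result.

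For part (c), $A_d(R(l))$ is a function of $U$. By Lemma A.1, both expectations in $\Xi_a(l|d)$ equal $\mathbb E_Q[A_d(R(l))]$. The remaining claims follow from parts (a) and (b) and from (1.1). ∎

#### Proof of Theorem 3.2

*Step 1: Validity.* Suppose SG($a$) holds. Since $U$ determines $Z$, Lemma A.1 implies $a\in\mathcal A_0$. Theorem 3.1(c) then gives $ACRT(d|d)=\Gamma_a(d)$ when the left side exists. By (A.1),

$$\theta(l|d)=N(d)\,\mathbb E_Q\big[R(l)\,a_d(R(d))\big]-\mathbb E_d[R]. \tag{A.2}$$

Under $Q$ and given $Z=z$, the variables $R(l)$ and $a_d(R(d))$ have quantile functions $\tilde q_l(\cdot|z)$ and $a_d(\tilde q_d(\cdot|z))$. With fixed marginals, the expectation of a product is largest under the comonotone coupling and smallest under the countermonotone coupling (Cambanis, Simons and Stout, 1976). Applying this given $Z$ yields $\underline\theta_a\le\theta\le\overline\theta_a$.

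*Step 2: A population for each balanced rule.* Fix $a\in\mathcal A_0$, $l\ne d$ and $p\in[0,1]$. Under a measure $Q^*$, let $U=(Z,V,J)$ have independent components, with $Z\sim\nu$, $V$ uniform on $(0,1)$, and $J$ Bernoulli($p$). For each dose $s$, put $V_s=1-V$ if $J=1$ and $|s-l|<|s-d|$, and put $V_s=V$ otherwise. Define

$$R^*(s)=\tilde q_s(V_s|Z).$$

Each $V_s$ is uniform and independent of $Z$. By balance, the $Q^*$-law of $(R^*(s),Z)$ is therefore the law of $(R,Z)$ under $\widetilde{\mathbb E}_s$.

Give $(U,D)$ the following joint law among treated units:

$$f(s)\,N(s)\,a_s(R^*(s))\;Q^*(dU)\,ds .$$

The factor $N(s)a_s$ exactly undoes the weight $w_s$. Hence $D$ has density $f$, and $(R^*(s),Z)$ given $D=s$ has the identified law of $(R,Z)$ in group $s$. The density of $D$ given $U$ is proportional to $f(s)N(s)a_s(R^*(s))$, so SG($a$) holds with $c=fN$.

It remains to define outcomes for treated units.

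- Under Assumption 2(a), put $\varepsilon=m(0)$ and $\tau(s)=R^*(s)-m(0)$.
- Under Assumption 2(b), put $\tau(s)=R^*(s)$ and draw $\varepsilon$ independently from the law of $\Delta Y$ given $D=0$.

In both cases, $(\varepsilon+\tau(D),Z,D)$ has the observed law of $(\Delta Y,Z,D)$ among the treated. Draw $Y_1$ from its observed conditional law given these three variables. Set $Y_2(0)=Y_1+\varepsilon$ and $Y_2(s)=Y_2(0)+\tau(s)$. Give untreated units their observed share and distribution, with $\tau\equiv0$. This population generates the data and satisfies Assumptions 1, 2, PT and SG($a$).

*Step 3: Sharpness.* By (A.2), this population has

$$\theta(l|d)=(1-p)\,\overline\theta_a(l|d)+p\,\underline\theta_a(l|d).$$

Varying $p$ proves part (a). When $p=0$, we have $\theta=\overline\theta_a$ at all pairs of doses. Regularity then ensures that $ACRT(d|d)$ exists for every $d$, and Theorem 3.1(c) shows that it equals $\Gamma_a(d)$. This proves part (b).

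*Step 4: Point identification.* Take $a,a^\dagger\in\mathcal A_0$, with weights $w_d$ and $w^\dagger_d$. For bounded measurable $k$, balance and anchoring give

$$\mathbb E_d[k(Z)w_d]=\lim_{l\downarrow d_L}\mathbb E_l[k(Z)w_l]=\lim_{l\downarrow d_L}\mathbb E_l[k(Z)].$$

The same holds for $w_d^\dagger$. Hence $\mathbb E_d[w_d-w^\dagger_d\mid Z]=0$. The difference is an integrable function of $R$, so completeness gives $w_d=w^\dagger_d$ almost surely in every dose group.

The two rules thus define the same operators $\widetilde{\mathbb E}_d$. In any population satisfying SG($a^\dagger$), Lemma A.1 therefore gives $\Xi_a\equiv0$ as well. By Theorem 3.1(b), that population has $ACRT(d|d)=\Gamma_a(d)$. Since $a^\dagger$ was arbitrary, part (c) follows. ∎

#### Proof of Theorem 3.3

*Regularity.* Every rule is balanced because $Z$ is constant. For $a=e^u$, the expectations in $H_a$ are integrals over $r\in[0,1]$ of continuously differentiable functions of $q(r,l)$. They are therefore finite and differentiable in $l$. Next, let

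$$G(r,l)=N(l)^{-1}\int_0^re^{-u(q(t,l))}\,dt .$$

This function is continuously differentiable with $\partial_rG>0$. Its inverse in $r$, denoted $r(v,l)$, is thus continuously differentiable on $[0,1]\times\mathcal D_+$, and so is $\tilde q_l(v)=q(r(v,l),l)$. Dominated convergence shows that $\overline\theta_a(\cdot|d)$ is differentiable. Hence the rule is regular, and Theorem 3.2(b) applies.

*Part (a).* Fix $d$. The function $A(y)=\int_0^ye^{u(t)}dt$ is continuous and strictly increasing, so $A(y_0)=\widetilde{\mathbb E}_d[A(R)]$ for some $y_0$. Define

$$\varphi(y)=\frac{A(y)-A(y_0)}{e^{u(y)}}=\int_{y_0}^ye^{u(t)-u(y)}\,dt .$$

Then $\mathbb E_d[\varphi(R)]=0$, $\varphi'=1-u'\varphi$, and

$$H_a(l|d)=\frac{N(d)}{N(l)}\int_0^1\varphi(q(r,l))\,dr .$$

The integral vanishes at $l=d$. Differentiating there gives the stated formula, with $\omega(r)=\varphi'(q(r,d))$.

If $y\le y_0$, then $\varphi(y)\le0$, so $\varphi'(y)\ge1$. If $y>y_0$, concavity gives $u(t)-u(y)\le u'(y)(t-y)$, and so

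$$u'(y)\varphi(y)\le1-e^{-u'(y)(y-y_0)}<1 .$$

Thus $\omega>0$. Finally, using $\mathbb E_d[\varphi(R)]=0$,

$$\int_0^1\omega(r)\,dr=1-\mathbb E_d\big[\{u'(R)-u'(y_0)\}\varphi(R)\big]\ge1 .$$

The inequality holds because $u'$ is nonincreasing and $\varphi(y)$ has the sign of $y-y_0$.

*Part (b).* For $u(y)=\lambda y$, we have $\omega(r)=e^{-\lambda q(r,d)}/N(d)$, which integrates to one. So $\Psi'_\lambda(d)$ is an average of quantile slopes. It is continuous in $\lambda\ge0$, so its range is an interval. Theorem 3.2(b) gives sharpness.

*Part (c).* The weights in part (b) are nonincreasing in $r$, while the slopes are nondecreasing. Chebyshev's integral inequality gives

$$\Psi'_\lambda(d)\le\int_0^1\partial_dq(r,d)\,dr=m'(d),$$

with equality at $\lambda=0$. As $\lambda\to\infty$, the weights concentrate at $r=0$ because $q(\cdot,d)$ is strictly increasing. Hence $\Psi'_\lambda(d)$ tends to the smallest slope, $\partial_dq(0,d)$. If that slope is nonnegative, part (a) makes it a lower bound for every $u$ in the concave class, and linear $u$ approach it. ∎

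#### Proof of Theorem 3.4

In any population that follows $\sigma$, bounded convergence gives $ACRT(d|d)=\mathbb E_d[R'(d)]$.

*(ii) implies (i).* Write $\sigma=\alpha(d,y)+\beta(d,y)b$. Let

$$u(d,y)=\int_0^y\beta(d,t)\,dt,\qquad \varphi(d,y)=\int_0^ye^{u(d,t)-u(d,y)}\,dt,$$

so that $\partial_y\varphi+\beta\varphi=1$. Take a smooth function $k$ with compact support in $\mathcal D_+$. For each type, the map $l\mapsto k(l)\varphi(l,R(l))\pi(l|U)$ is Lipschitz and has compact support. Its derivative is almost everywhere

$$\big\{k'\varphi+k\,\partial_d\varphi+k\alpha\varphi+kR'(l)\big\}\,\pi(l|U),$$

and this integrates to zero over $l$. Averaging over treated types gives

$$\int k(d)\,ACRT(d|d)\,f(d)\,dd=-\mathbb E\big[k'(D)\varphi(D,R)+k(D)(\partial_d\varphi+\alpha\varphi)(D,R)\mid D>0\big].$$

The right side depends only on the data. Since $k$ is arbitrary and $f>0$, it determines $ACRT(d|d)$ almost everywhere.

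*(i) implies (ii).* Suppose $\sigma(d_0,y_0,\cdot)$ is not affine. I construct two populations with the same data and different causal responses.

*Step 1: Two decompositions of one density.* Choose slopes $b_1,b_2,b_3$ whose points on the graph of $\sigma(d_0,y_0,\cdot)$ are not collinear. Put $\sigma_k(d,y)=\sigma(d,y,b_k)$. The vectors $(1,b_k,\sigma_k)$, $k=1,2,3$, are then linearly independent near $(d_0,y_0)$.

Let $\mathcal L_k=\partial_d+b_k\partial_y-\sigma_k$. Take a smooth, compactly supported $h\ge0$ with $h(y_0)>0$, and define

$$p_k^0(d,y)=h\big(y-b_k(d-d_0)\big)\exp\int_{d_0}^d\sigma_k\big(l,\,y-b_k(d-l)\big)\,dl .$$

Then $\mathcal L_kp_k^0=0$.

Choose a bounded open neighborhood $O\subset\mathcal D_+\times\mathbb R$ of $(d_0,y_0)$ on which the three vectors remain independent and each $p^0_k$ is bounded away from zero. Take a smooth $\chi\ge0$ with compact support in $O$ and $\chi(d_0,y_0)>0$. By linear independence, there are smooth functions $\delta_k$, compactly supported in $O$, such that

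$$\sum_k\delta_k=0,\qquad\sum_kb_k\delta_k=\chi,\qquad\sum_k\sigma_k\delta_k=\partial_y\chi .$$

These equations imply $\sum_k\mathcal L_k\delta_k=0$. For small $t\ge0$, the functions $p_k=p^0_k+t\delta_k$ are nonnegative and bounded away from zero on $O$.

Put $e_k=\mathcal L_kp_k$, so that $\sum_ke_k=0$. Define $r_{ik}=(e_k-e_i)^+/(3p_i)$ on $O$ and $r_{ik}=0$ elsewhere. These rates are bounded and continuous. Since $\sum_i(e_k-e_i)/3=e_k$,

$$\partial_dp_k+b_k\partial_yp_k=\sigma_kp_k+\sum_i\big(r_{ik}p_i-r_{ki}p_k\big). \tag{A.3}$$

*Step 2: Response curves that realize $p_k$.* Consider a Markov process $(R(d),K(d))$ indexed by the dose. It starts from the finite measure $p_k(d_L,y)\,dy$. The coordinate $R$ moves with slope $b_{K(d)}$, and $K$ jumps from $i$ to $k$ at rate $r_{ik}(d,R(d))$. Let $M$ be its path measure. The curves $R(\cdot)$ are uniformly bounded and uniformly Lipschitz, and almost surely have no kink at any fixed dose.

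Let $W(d)=\exp\int_{d_L}^d\sigma(l,R(l),R'(l))\,dl$, and define measures

$$\mu_k(d,E)=\int W(d)\,\mathbf 1\{R(d)\in E,\ K(d)=k\}\,dM .$$

By Dynkin's formula, these measures solve (A.3) weakly. The measures $p_k(d,y)\,dy$ also solve it, with the same initial value. Both solutions live on a bounded set, where all coefficients are bounded. The substitution $y\mapsto y-b_kd$ in the $k$th equation removes the transport term. The total variation distance $T(d)$ between the solutions therefore satisfies $T(d)\le C\int_{d_L}^dT(l)\,dl$ for some constant $C$. Gronwall's inequality gives $\mu_k(d,dy)=p_k(d,y)\,dy$.

*Step 3: The two populations.* Let $C_0=\iint\sum_kp_k^0\,dy\,dd$. Take the path as the type, and give treated types and doses the joint law $C_0^{-1}W(d)\,dM\,dd$. This population follows $\sigma$. Set $Y_1=Y_2(0)=0$ and $Y_2(d)=R(d)$, and add a fixed share of untreated units with zero outcomes. Then Assumptions 1 and PT hold.

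Among treated units, $(D,R)$ has density $\sum_kp_k/C_0=\sum_kp^0_k/C_0$, which does not depend on $t$. However,

$$ACRT(d|d)=\frac{\int\sum_kb_kp_k^0(d,y)\,dy+t\int\chi(d,y)\,dy}{\int\sum_kp_k^0(d,y)\,dy}$$

is strictly increasing in $t$ for all $d$ near $d_0$. Comparing $t=0$ with a small $t>0$ contradicts (i). ∎

### A.2 Proofs of Results in Section 5

#### Proof of Proposition 5.1

Kotlarski (1967) proves the following. If $X_0,X_1,X_2$ are independent and the characteristic function of $(X_0+X_1,X_0+X_2)$ has no zeros, then the law of this pair determines the three marginal laws up to a location shift.

Applied to the untreated group with $\mathbb E[v_1]=0$, this identifies the laws of $v_1$ and $v_2$. Their characteristic functions have no zeros because they are factors of the joint one. In the full population,

$$(Y_1,Y_2,D,Z)=\big(\eta,\ \eta+\tau(D),\ D,\ Z\big)+(v_1,v_2,0,0),$$

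and the two summands are independent. Dividing characteristic functions identifies the law of the first summand, and hence that of $(\eta,\tau(D),D,Z)$. ∎

#### Proof of Proposition 5.2

Let $K(s)=\log\mathbb E_Q[e^{sB}]$ and $h(d)=\lambda(d)g(d)$. By (A.1), the law of $B$ in group $d$ is its $Q$-law tilted by $e^{h(d)B}$. The moment condition makes $K$ finite and smooth near $h(d)$. Therefore

$$ATT(l|d)=\mu(l)+g(l)K'(h(d)),\qquad\kappa_j=g^jK^{(j)}(h)\quad(j\ge2).$$

Put $\delta=h'/g$. Differentiating these expressions gives

$$S=g\,h'K''(h)=\delta\kappa_2,\qquad\kappa_j'=j\frac{g'}{g}\kappa_j+\delta\kappa_{j+1}.$$

Eliminating $g'/g$ between the equations for $2$ and $j$ yields

$$2\kappa_2\kappa_j'-j\kappa_j\kappa_2'=\delta\big(2\kappa_2\kappa_{j+1}-j\kappa_3\kappa_j\big).$$

Multiplying by $\kappa_2$ proves the identity.

If the coefficient on $S$ is nonzero for some $j$, then $S(d)$ is identified, and so is $ACRT(d|d)=m'(d)-S(d)$. Otherwise, with $s=\kappa_3/(2\kappa_2)$, induction gives $\kappa_j=(j-1)!\,s^{j-2}\kappa_2$ for all $j\ge2$. These are the cumulants of a normal variable if $s=0$. If $s\ne0$, they are the cumulants of $s$ times a unit-scale gamma variable with shape $\kappa_2/s^2$. Since the moment generating function exists near zero, they determine the law up to location. ∎
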